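# Minimal Bounds for Sequences of Transformations in Interval Influence Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fertig and Breese showed that, after a single node removal or arc reversal in an interval influence diagram, the tightest valid lower bounds can be computed efficiently. Repeating their operations loses this optimality. We determine exactly how far their minimality theorem extends. For every graph and every sequence of transformations, a graphical test distinguishes two cases. In the first, we compute the minimal bounds for the whole sequence exactly, in time polynomial in the size of the tables, with no limit on the number of states. In the second, computing them is NP-hard, even when all lower bounds are positive and only two nodes are imprecise. The same test classifies every posterior query on every fixed graph. The tractable case includes all single transformations, all sequences on chains, all polytree queries with one observed node, and some queries on graphs with loops.

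## 1 Introduction

An analyst who cannot supply exact probabilities for an influence diagram can often supply lower bounds on them. A sensitivity analysis then asks which conclusions hold for every distribution that meets the bounds. The answer is most useful when it is sharp, since otherwise a wide interval may reflect the method of calculation and not the imprecision of the input.

Fertig and Breese [9] gave rules for node removal and arc reversal with lower bounds, and extended them to decisions in [4]. Their main theorem says that one application of a rule yields the smallest valid constraint that can again be written with lower bounds. They observed that the bounds weaken as further rules are applied.

Their diagrams are now viewed as credal networks under strong independence, with linear-vacuous local models [7,13,20]. Sharp bounds can be found in polynomial time for binary polytrees [8] and for prediction in hidden Markov models [14]; see also [2] for lower bounds in binary trees. There is an approximation scheme when both the treewidth and the number of states are bounded [15]. Exact inference is NP-hard for polytrees [5], and even for trees with ternary variables [14]. These results concern particular families of graphs, and the hardness proofs let the graph grow. They do not say whether sharp bounds are within reach for an arbitrary given graph and query.

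In this paper we answer that question for all graphs and all queries. We identify one graphical obstruction, called a *crossing*. Without a crossing, sharp bounds can be computed in polynomial time (Theorem 1). With one, computing them is NP-hard on that very graph (Theorem 2). It follows that efficient minimality extends from one transformation to precisely the crossing-free sequences, unless P = NP (Theorem 3). We know of no earlier classification of this kind for interval diagrams. The graph is fixed in these statements, while the state sets and tables form the input. Enumerating extreme distributions takes exponential time in this setting.

Several ideas are borrowed from decision theory. Treating an imprecise node as a decision is standard [3]. Our reliance relation adapts the solubility condition of Lauritzen and Nilsson [12] and the relevance graphs of Koller and Milch [11], who also work through strongly connected components. Conditioning on what several decisions all observe is the common information idea of [16]. Hardness for particular two-agent problems goes back to [17,19]. What is added here is the criterion, an algorithm that uses the form of lower bounds to break cycles of reliance, and a reduction for every graph that fails the criterion.

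## 2 Probabilistic Queries with Lower Bounds

An interval influence diagram $D$ is an acyclic directed graph in which each node $v$ has a finite set of at least two states. For each configuration $\pi$ of its predecessors $\Pi_v$, the node has a *row* of rational lower bounds $b(\xi|\pi)\ge 0$, with *range* $R(\pi)=1-\sum_\xi b(\xi|\pi)\ge0$. The row admits the distributions

$$p(\xi|\pi)=b(\xi|\pi)+R(\pi)\,q(\xi),$$

where $q$ is any distribution. We call $R(\pi)$ the *free mass*, and call the choice *extreme* if $q$ puts it all on one state. A node is *precise* if all its ranges are zero. Rows are chosen independently of each other, and $C_D$ is the set of joint distributions obtained by multiplying them.

**Definition 1 (Query)** *A query consists of a graph, a set $M$ of nodes that are allowed to be imprecise, a target node $X$, and a set $Z$ of other nodes. An instance supplies state sets, lower bounds, a state $x^*$ of $X$, and a configuration $z$ of $Z$. Its **sharp bound** is*

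$$b^*(x^*|z)=\inf\{p(x^*|z): p\in C_D,\ p(z)>0\}.$$

We assume that $p(z)>0$ for some $p\in C_D$. This is automatic when the lower bounds are positive. Tables are listed explicitly, with numbers in binary.

Three standard simplifications leave the sharp bound unchanged.

1. Delete the nodes outside $\{X\}\cup Z$ that have no directed path to this set. Their tables sum to one.
2. Delete the arcs leaving $Z$, keeping the rows that agree with $z$.
3. Keep only the connected component of $X$. The other components contribute a common factor to $p(x^*,z)$ and $p(z)$, which can be made positive independently of the remaining rows.

We work with the resulting *reduced diagram* until Section 6. Its nodes in $Z$ are *observed* and have no successors. The others, including $X$, are *hidden*. Every hidden node other than $X$ has a directed path to $X$ or to an observed node.

Each node contributes a factor $\phi_v$ with a scope $\Phi_v$. For hidden $v$, the factor is its conditional table and $\Phi_v=\Pi_v\cup\{v\}$. For observed $v$, it is the function $\pi\mapsto p(z_v|\pi)$ and $\Phi_v=\Pi_v$. We add a dummy variable $o$ with one state, and a *sign factor* $f=[X=x^*]-\mu$ with scope $\{o,X\}$. Square brackets denote indicators. Summing over the hidden variables gives

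$$\Psi=\sum f\prod_v\phi_v=p(x^*,z)-\mu\,p(z).\tag{1}$$

The next lemma is the usual computational form of the generalized Bayes rule [7,20].

**Lemma 1 (Bisection)** *The minimum of $\Psi$ is attained at extreme rows, and it is negative if and only if $b^*(x^*|z)<\mu$. The sharp bound can be found exactly from polynomially many such minimizations.*

**Proof:** The function $\Psi$ is affine in each row, and it vanishes when $p(z)=0$. This gives the first two statements. Since there are finitely many extreme choices, they imply that the sharp bound is attained at one of them. Let there be $m$ nodes, and let $\Delta$ be a common denominator of the input. Then the sharp bound is a fraction with denominator at most $\Delta^m$. Bisection on $\mu$ isolates it in $O(m\log 2\Delta)$ steps, and continued fractions recover it. $\square$

## 3 Regions of an Interval Influence Diagram

Let $G$ be the undirected graph on $o$ and the hidden nodes in which two variables are adjacent when they share a scope. It is connected, and the only neighbor of $o$ is $X$.

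**Definition 2 (Regions)** *For a node $v$, let $F_v$ be the component of $o$ in $G-\Pi_v$. If $v$ is hidden, let $K_v$ be the component of $v$ in $G-\Pi_v$. These are the **regions** of $v$. The node is **inner** if it is hidden and $K_v=F_v$, and **outer** otherwise.*

*The **boundary** $\partial K$ of a region $K$ of $v$ consists of the variables outside $K$ that occur with a variable of $K$ in some factor other than $\phi_v$.*

Regions of different nodes are treated as different, even if they are equal as sets. The target is always inner. Roughly, $K_v$ determines which states of $v$ are best and worst. For an outer node, $F_v$ determines which of the two a row should favor. The boundaries list the predecessors on which these choices can depend.

Three facts follow directly from the definition. Let $K$ be a region of $v$.

- **(R1)** $K\cap\Pi_v=\emptyset$ and $\partial K\subseteq\Pi_v$. If the scope of a factor other than $\phi_v$ meets $K$, it lies in $K\cup\partial K$.
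- **(R2)** A connected set that meets $K$ and avoids $\Pi_v$ lies in $K$.
- **(R3)** If $v$ is outer, then $F_v$ misses $\Phi_v$, so $\partial F_v$ is the set of all outside neighbors of $F_v$.

**Definition 3 (Crossing)** *A region $K$ **covers** a region $L$ if $K\cap\partial L\ne\emptyset$. A **crossing** is a pair of regions of nodes in $M$ that cover each other. A query without one is **crossing-free**.*

By (R1), a region never covers a region of its own node. The condition depends only on the query, and can be tested in time polynomial in the number of nodes.

**Lemma 2 (Acyclicity)** *In a crossing-free query, the covering relation on the regions of nodes in $M$ has no directed cycle.*

**Proof:** Suppose a region $K$ of $u$ covers $L$, and take $t\in K\cap\partial L$. There is no crossing, so $L\cap\partial K=\emptyset$. We claim that

$$\partial K\subsetneq\partial L\quad\text{or}\quad L\subseteq K.$$

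If $L$ meets $\Phi_u$, then $\partial K\subseteq\Phi_u\subseteq L\cup\partial L$ by (R1). Hence $\partial K\subseteq\partial L$, and $t$ makes the inclusion strict. If $L$ misses $\Phi_u$, then $L\cup\{t\}$ is connected and avoids $\Pi_u$, so $L\subseteq K$ by (R2).

A shortest cycle would have length at least three. If $L\subseteq K$ held for consecutive regions $K,L$ on it, then $K$ would cover the region following $L$, giving a shorter cycle. So the boundaries increase strictly all the way around, which is impossible. $\square$

**Definition 4 (Reliance)** *A node $v$ **relies** on a node $w\ne v$ if a region of $v$ meets $\Phi_w$.*

Reliance can have cycles in a crossing-free query. The next lemma provides a node at which to break them.

**Lemma 3 (Pivot)** *Let the query be crossing-free, let $\mathcal N\subseteq M$ be nonempty and strongly connected under reliance, and put $S=\bigcap_{w\in\mathcal N}\Pi_w$. Some $v\in\mathcal N$, called a pivot, has both of the following properties.*

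1. *If $v$ is hidden, then $\partial K_v\subseteq S$.*
2. *If $v$ is outer, then $F_v$ meets no scope $\Phi_w$ with $w\in\mathcal N$.*

**Proof:** If $\mathcal N$ has one node, use (R1) and (R3). Otherwise, consider only nodes of $\mathcal N$ and their regions, all of which avoid $S$. Call a region *active* if it meets the scope of another node of $\mathcal N$.

*Step 1: some active region has its boundary in $S$.* By Lemma 2, some active region $L$ is covered by no active region. The set $\partial L$ consists of predecessors of the node that owns $L$. Suppose $\partial L\subseteq\Pi_w$ and $u$ relies on $w$ through a region $K$. Then $\partial L\subseteq K\cup\partial K$. Since $K$ is active, it misses $\partial L$, so $\partial L\subseteq\Pi_u$. Strong connectivity gives $\partial L\subseteq S$.

*Step 2: if $v$ is outer and $F_v$ is active, then $\partial F_v\not\subseteq S$.* Suppose $\partial F_v\subseteq S$. By (R3), $F_v$ is a component of $G-S$. If $\Phi_w$ meets $F_v$, then $\Phi_w\subseteq F_v\cup S$, and so $w\in F_v$ if $w$ is hidden. Each region of $w$ contains $o$ or $w$, and therefore lies in $F_v$. The nodes whose scopes meet $F_v$ thus form a nonempty set that is closed under reliance and omits $v$. This contradicts strong connectivity.

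*Step 3: choice of the pivot.* If an inner node has its boundary in $S$, it is a pivot. Assume there is none. Together with Step 2, this gives:

$(*)$ Every active region with boundary in $S$ is $K_v$ for an outer hidden node $v$.

Choose such a region $K_v$ of largest size. If $F_v$ is not active, then $v$ is a pivot. Suppose instead that $F_v$ meets $\Phi_w$. We derive a contradiction.

Call a node *inside* if its scope meets $K_v$, and *outside* otherwise. The scope of an inside node other than $v$ lies in $K_v\cup S$, which misses $F_v$. Hence $w$ is outside. Let $Q$ be the component of $o$ in $G-(K_v\cup S)$. Then $F_v\subseteq Q$.

Since $K_v$ is active, there is an inside node $y\neq v$. As $\Pi_y\subseteq K_v\cup S$, we have $Q\subseteq F_y$. So $F_y$ meets $\Phi_w$ and is active. By $(*)$, $\partial F_y\not\subseteq S$, and therefore

$$\partial F_y\cap K_v\ne\emptyset.\tag{2}$$

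Follow a reliance path from $w$ to $v$. Let $t$ be its first node having a region $L$ that meets the scope of an inside node. All nodes up to and including $t$ are outside.

Their scopes all lie in $Q\cup S$. Indeed, an outside scope that meets $Q$ lies in $Q\cup S$, and this applies to $\Phi_w$. Suppose the claim holds for a node before $t$. Its regions avoid $K_v$, since otherwise (R2) would put $v$ in one of them. They also avoid $S$ and meet $Q$, so they lie in $Q$. The next scope on the path therefore meets $Q$.

By (R1), $L\cup\partial L$ contains an inside scope, and hence a variable of $K_v$. Since $\Pi_t$ misses $K_v$, that variable is in $L$, and (R2) gives $K_v\subseteq L$. By (2), $L$ covers $F_y$. There is no crossing, so $F_y\cap\partial L=\emptyset$. But

$$\partial L\subseteq\Phi_t\subseteq Q\cup S\subseteq F_y\cup S,$$

so $\partial L\subseteq S$. By $(*)$, $L=K_t$ with $t$ outer. This region contains both $K_v$ and $t\notin K_v$, contradicting the choice of $v$. $\square$

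## 4 Queries without a Crossing

By a *point-valued computation* we mean summing a product of fixed tables on the scopes above, possibly keeping the variables of one scope unsummed. This is ordinary variable elimination on $G$.

**Theorem 1 (Exact Bounds)** *Consider a crossing-free query. Let $d$ be the largest number of states, $\rho$ the total number of rows of nodes in $M$, and $c$ the size of the largest strongly connected component of reliance on $M$. Rows that minimize $\Psi$ can be found with at most*

$$(d^2+1)^c\,\rho$$

*point-valued computations. In particular, for a fixed crossing-free query the sharp bound can be computed exactly in polynomial time.*

**Proof:** We solve a slightly more general problem. A set $O\subseteq M$ of nodes is *open*, and their rows are to be chosen. Every other $\phi_w$ is an arbitrary fixed nonnegative table. Variables that are predecessors of all open nodes may have been restricted to one state. The graph $G$ and the regions never change. We use induction on $|O|$, with nothing to do when $O$ is empty.

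*Decomposition.* Choose a strongly connected component $\mathcal N$ of reliance on $O$ that relies on no other open node. Put $S=\bigcap_{v\in\mathcal N}\Pi_v$, and let $K$ be the union of the regions of the nodes in $\mathcal N$. Then $o\in K$ and $K\cap S=\emptyset$.

We claim that $\Phi_v\subseteq K\cup S$ for $v\in\mathcal N$. Take $t\in\Pi_v\setminus K$. If $w\in\mathcal N$ relies on $v$, then (R1) gives $t\in\Pi_w$. Strong connectivity now gives $t\in S$, proving the claim. By (R1), every other scope that meets $K$ also lies in $K\cup S$. Thus

$$\Psi=\sum_s \mathrm{Out}(s)\,\mathrm{In}(s),\tag{3}$$

where $s$ ranges over the configurations of $S$. Here $\mathrm{In}(s)$ sums over $K$ the product of the factors that belong to $\mathcal N$ or meet $K$. The term $\mathrm{Out}(s)$ sums the product of the remaining factors over the remaining variables.

The sign factor belongs to $\mathrm{In}$, so $\mathrm{Out}(s)\ge0$. By the choice of $\mathcal N$, the only open rows in $\mathrm{In}(s)$ are the rows of $\mathcal N$ that agree with $s$. Different values of $s$ use disjoint sets of rows. Minimizing each $\mathrm{In}(s)$ separately is therefore optimal, whatever is chosen outside $\mathcal N$. Having done so, we fix these rows and recurse on $O\setminus\mathcal N$.

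*One configuration $s$.* Restrict $S$ to $s$ and replace the factors of $\mathrm{Out}$ by the constant 1. The objective becomes a positive multiple of $\mathrm{In}(s)$, with open set $\mathcal N$. Let $v$ be a pivot from Lemma 3.

Fix any choice for the other open nodes. The objective is then linear in $\phi_v$, and its coefficients split over the components of $G-\Pi_v$. The coefficient of the entry for state $\xi$ in row $\pi$ has the form

$$\begin{array}{ll}
g(\pi)\,k(\xi)&\text{if } v \text{ is inner},\\
g(\pi)\,h(\pi)\,k(\xi)&\text{if } v \text{ is outer and hidden},\\
g(\pi)\,h(\pi)&\text{if } v \text{ is observed}.
\end{array}$$

The term $k$ comes from $K_v$, the term $h$ comes from $F_v$, and $g\ge0$ collects the rest. By the first pivot property, $k$ does not depend on $\pi$. By the second, $h$ involves no open factor, so it can be computed at once.

The function $k$ is not yet known, but only the positions of its minimum and maximum matter. A best table for $v$ is therefore among the following candidates.

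- If $v$ is inner, choose one state and give it the free mass of every row.
- If $v$ is outer and hidden, choose two states $\xi^-,\xi^+$. Give the free mass to $\xi^-$ in rows with $h(\pi)\ge0$, and to $\xi^+$ in the others.
- If $v$ is observed, take $b(z_v|\pi)$ in rows with $h(\pi)\ge0$, and $b(z_v|\pi)+R(\pi)$ in the others.

This list has at most $d^2$ members and does not depend on the choice made for the other open nodes. For each candidate we recurse on $\mathcal N\setminus\{v\}$ and evaluate the result. The best result minimizes $\mathrm{In}(s)$.

*Cost.* Suppose $v$ has $r$ rows and the rest of $\mathcal N$ has $r'$. There are at most $r$ configurations $s$, and they partition the $r'$ rows. Each configuration needs one computation for $h$ and at most $d^2$ evaluations. Strongly connected subsets of $\mathcal N\setminus\{v\}$ have at most $c-1$ nodes. By induction, the cost for $\mathcal N$ is at most

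$$(d^2+1)r+d^2(d^2+1)^{c-1}r'\le(d^2+1)^c(r+r').$$

Adding the cost for $O\setminus\mathcal N$ gives the stated bound.

Every entry used in a factor $\phi_w$ is $1$, $b$, or $b+R$, so all numbers have polynomial length. On a fixed graph, each point-valued computation takes polynomial time. Lemma 1 completes the proof. $\square$

## 5 Queries with a Crossing

It is convenient to carry out the reductions without normalization and to restore it afterwards.

**Definition 5 (Weighted Model)** *Let $u,v$ be distinct nodes of the reduced diagram. A weighted model gives each node a set of **live** states and a nonnegative table on live states. An observed node $w$ has the single live state $z_w$, and $x^*$ is a live state of $X$. Each of $u,v$ must either have a successor, or be outer and have a single live state.*

*Each of $u,v$ also has a **menu** of live states. Some of their rows are **free**, and carry a positive weight in place of entries. A **strategy** either switches a free row off, making it zero, or places its weight on one state of the menu. The **value** of a strategy is the sum over live configurations of the product of the tables, counted positively when $X=x^*$ and negatively otherwise.*

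**Lemma 4 (Realization)** *Fix a query. Consider weighted models whose state counts, numerators and denominators are bounded by a polynomial in $n$, and whose minimum value is either at most $-\frac12$ or at least $\frac12$. From such a model one can build in polynomial time an instance with*

$$b^*(x^*|z)\le\tfrac12-\epsilon\quad\text{or}\quad b^*(x^*|z)\ge\tfrac12+\epsilon,$$

*respectively, where $1/\epsilon$ is polynomially bounded. All its lower bounds are positive, and only $u$ and $v$ are imprecise.*

**Proof:** *Removing the menus.* Let $\Omega$ be a polynomially bounded integer that exceeds the number of live configurations times the largest possible product of entries and weights. Put $\eta=1/(4\Omega)$.

For each of $u,v$ that has live states outside its menu, choose a successor. Multiply by $\eta$ the successor's rows, or their weights, wherever that predecessor is outside its menu. Divide by $\eta$ the node's own entries at states outside the menu, in its rows that are not free.

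Now allow free rows to select any live state. The two changes cancel in every configuration, except that a factor $\eta$ remains whenever a free row supplies a state outside the menu. So each strategy has value within $\frac14$ of the original value of the strategy that switches such rows off. The new minimum is at most $-\frac14$ or at least $\frac14$, respectively.

*Normalizing.* Add a state $\bot$ to each node. Multiply all entries and weights by a number $\lambda>0$, with $1/\lambda$ a polynomially bounded integer, so that each row sum and each weight is at most one. Give the unused probability to $\bot$. A free row of original weight $\omega$ becomes the row with $b(\bot)=1-\lambda\omega$ and all other lower bounds zero. Its extreme choices are exactly the selections of a live state and "off". A row in which some predecessor is $\bot$ gives all its probability to $\bot$.

If $X$ has a successor, every hidden node has a directed path to an observed node. A configuration containing $\bot$ and agreeing with $z$ then has probability zero.

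If $X$ has no successor, it is neither $u$ nor $v$, because it is inner. In that case, move half the probability of $\bot$ to $x^*$ in every row of $X$. At $\mu=\frac12$ the two halves cancel in (1). A state $\bot$ elsewhere propagates to an observed node or to a predecessor of $X$, and again contributes nothing.

In both cases, at $\mu=\frac12$ and at extreme rows, $\Psi$ is $\lambda^m/2$ times the value, where $m$ is the number of nodes. Put $\epsilon=\lambda^m/16$. Then $\min\Psi\le-2\epsilon$ or $\min\Psi\ge2\epsilon$.

*Making the bounds positive.* Put $\delta=\epsilon/m$. At a node with $d'$ states, replace each bound $b$ by $(1-\delta)b+\delta/d'$. This mixes every admitted row with the uniform distribution. Each joint distribution moves by at most $m\delta$ in total variation, so $\Psi$ moves by at most $\epsilon$. The required inequalities follow from (1) and $p(z)\le1$.

Finally, give each node outside the reduced diagram two equally likely states, and let the tables ignore the deleted arcs. $\square$

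**Theorem 2 (Hardness)** *For every fixed query with a crossing, computing the sharp bound is NP-hard. This holds even to within a suitable inverse polynomial additive error, with all lower bounds positive and only two imprecise nodes.*

**Proof:** We reduce from the NP-complete problem of deciding whether a simple graph has a cut with at least $k$ edges [10]. Let the graph have vertices $I=\{1,\dots,n\}$, none isolated, and edges $J$, with $1\le k\le|J|$. For $a\in\{0,1\}^I$,

$$\mathrm{cut}(a)=2\sum_{j\in J}\max_{i\in j}a_i-\sum_{i\in I}\deg(i)\,a_i.\tag{4}$$

Put $\kappa=k-\frac12$. By Lemma 4, it suffices to build a weighted model with minimum value $\kappa-\max_a\mathrm{cut}(a)$.

Live states will be lists of labels of several kinds, such as a sign or a vertex. A configuration is *consistent* if its labels of each kind agree. Unless stated otherwise, a node has one live state with no labels, and each table is the indicator of consistency on its scope. The state $x^*$ is always the one with sign $+$. We omit $o$ when assigning labels, which disconnects nothing.

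Let $u,v$ own the two crossing regions. Each region is either the $F$-region of an outer node or the $K$-region of a hidden node, so there are three cases. If $\partial K_w\ne\emptyset$, then $w$ has a successor, as Definition 5 requires. Also, the factor that places a variable in $\partial K_w$ is never the sign factor, since $K_w$ contains both or neither of $o$ and $X$.

**Case 1: the regions are $F_u$ and $F_v$, with $u$ and $v$ outer.**

Both regions contain more than $o$, so both contain $X$. Let $C$ be the component of $o$ in $G-(\Pi_u\cup\Pi_v)$. It contains $X$, and it misses $\Phi_u$ and $\Phi_v$ by (R3).

Some path in $F_u$ leads from $o$ to $\Pi_v$. Its first variable $B$ in $\Pi_v$ is adjacent to $C$ and lies outside $\Phi_u$. In the same way we find $A\in\Pi_u\setminus\Phi_v$ adjacent to $C$.

Give $A$ a label $i\in\{0\}\cup I$. Give $B$ a label $j$ that is either $0$ or an edge with one of its two orientations. Each variable of $C$ has the states $+$ and $(-,i,j)$. Define

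$$Q_{00}=\kappa,\qquad Q_{i,(i',i'')}=[i=i'']-[i=i'],$$

with all other entries zero. Apart from $Q_{00}$, this is the usual matrix relating cuts to the cut norm [1].

Multiply $\phi_X$ by $k$ at the state $+$, and by $k-Q_{ij}\ge0$ at $(-,i,j)$. The rows of $u$ are indexed by $i$, and those of $v$ by $j$. Make the rows with nonzero index free, with weight one and the single live state as menu.

Let $a_i$ and $a'_j$ indicate the rows that are on, with $a_0=a'_0=1$. In a configuration with nonzero product, all of $C$ has the same state. If that state is $+$, then $A$ and $B$ are unconstrained. Otherwise they copy its labels. The value is therefore

$$\sum_{i,j}\bigl(k-(k-Q_{ij})\bigr)a_ia'_j=\kappa-\sum_{(i',i'')}a'_{(i',i'')}(a_{i'}-a_{i''}).$$

Its minimum over $a'$ is $\kappa-\mathrm{cut}(a)$.

**Case 2: the regions are $F_u$, with $u$ outer, and $K_v$.**

Again $X\in F_u$. Choose $B\in F_u\cap\partial K_v$, and a factor $\psi\ne\phi_v$ containing $B$ and some $y\in K_v$. By (R3), $\psi\ne\phi_u$. Put

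$$L=K_v\cap(F_u\cup\Pi_u).$$

Both $v$ and $y$ are adjacent to $B$, so they lie in $L$. Since $K_v$ covers $F_u$, the set $L$ meets $\Pi_u$.

The set $L$ is connected through factors other than $\phi_v$. To see this, join two of its variables by a path in $K_v$. The path does not use $\phi_v$, whose scope meets $K_v$ only in $v$. Any excursion from $F_u\cup\Pi_u$ leaves and returns through $\Pi_u$, and can be bypassed using $\phi_u$.

Assign labels as follows.

- Every variable of $F_u$ has a sign.
- A vertex label in $\{0\}\cup I$ is carried by the variables of $L\cap\Pi_u$, and by those of $L\cap F_u$ when their sign is $-$.
- When its sign is $-$, $B$ carries an edge $j\in J$.

The node $u$ has one live state, which forms its menu, and one consistent row for each vertex label $i$. For $i\in I$, make that row free with weight $\omega_i=\deg(i)$. Row $0$ has the fixed entry $\omega_0=\kappa$.

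The node $v$ has one consistent row with sign $-$ for each edge $j$. Make these rows free with weight one. The menu consists of the states of $v$ that carry a vertex label. Finally, multiply $\psi$ by $2[i\in j]/\omega_i$ whenever $B$ carries $j$ and $y$ carries $i$.

Let $a_i$ indicate that row $i$ of $u$ is on, with $a_0=1$. Let $\sigma(j)$ be the vertex selected in row $j$ of $v$. In a configuration with nonzero product, all signs in $F_u$ agree. With sign $+$, the only remaining freedom is the common vertex label on $L\cap\Pi_u$. With sign $-$ and edge $j$, all of $L$ carries $\sigma(j)$. The value is thus

$$\kappa+\sum_{i\in I}\deg(i)\,a_i-2\sum_{j}[\sigma(j)\in j]\,a_{\sigma(j)},$$

where rows of $v$ that are off contribute nothing. By (4), its minimum over the rows of $v$ is $\kappa-\mathrm{cut}(a)$.

**Case 3: the regions are $K_u$ and $K_v$.**

The diagram is acyclic, so by symmetry we may assume $u\notin\Pi_v$. Choose

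$$A\in K_v\cap\partial K_u,\qquad B\in K_u\cap\partial K_v.$$

Then $B\ne u$. Also $u\in K_v$, because $u$ is adjacent to $A$.

Let $K'$ be the component of $B$ in $K_u-\{u\}$. The clique $\Phi_v\cap K_u$ contains $B$ and omits $u$, so it lies in $K'$. Hence the connected set $K_u\setminus K'$ contains $u$ and avoids $\Pi_v$. By (R2),

$$K_u\subseteq K'\cup K_v.\tag{5}$$

Choose a factor $\gamma$ containing $u$ and a variable of $K'$. Choose a factor $\psi\ne\phi_v$ containing $B$ and some $y\in K_v$. Neither factor is $\phi_u$ or $\phi_v$, since $\Phi_u$ misses $K'$ and $u\notin\Phi_v$.

Every hidden variable has a sign. A state with sign $+$ has no other label. States with sign $-$ have these further labels.

- Each variable of $K'$ has a flag, either *play* or *check*.
- A variable has a vertex $i\in I$ if it lies in $K_v$ or has the flag *check*.
- With the flag *play*, $B$ has an edge $j\in J$.
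- The node $u$ has a bit.

The node $u$ has one consistent row with sign $-$ for each vertex $i$, the vertex carried by $A$. Make these rows free with weight one. The menu consists of all states with sign $-$.

The node $v$ has one consistent row with flag *play* for each edge $j$. Make these rows free with weight one. The menu consists of the states with sign $-$ that are not flagged *check*. There is one such state for each vertex.

Put $W=2|J|(n+1)$ and apply three multipliers.

- Multiply the entries of $\phi_X$ at $+$ by $nW+2|J|+\kappa$.
- When $u$ has vertex $i$ and bit $a$, multiply $\gamma$ by $a$ under *play*, and by $W+(1-a)\deg(i)$ under *check*.
- When $B$ has edge $j$ and $y$ has vertex $i$, multiply $\psi$ by $2[i\in j]$.

In a configuration with nonzero product, all signs agree and all flags agree. The value is therefore $nW+2|J|+\kappa-P$, where $P$ is the total product of the configurations with sign $-$. Call row $i$ of $u$ *honest* if it selects the vertex $i$, and then write $a_i$ for its bit.

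Under *check*, every variable of $K_u$ has a vertex, by (5), and every factor except $\phi_u$ enforces consistency. Since $A\in\partial K_u$, the set $K_u\cup\{A\}$ is connected without using $\phi_u$. So $u$ and $A$ have the same vertex, and only honest rows contribute. An honest row $i$ forces the vertex $i$ throughout $K_u\cup K_v$. It contributes exactly $W+(1-a_i)\deg(i)$.

Under *play*, an edge $j$ and a row $i$ of $u$ determine at most one configuration with nonzero product. This is because each variable of $K_v$ is joined within $K_v$ to $\Phi_u$ by factors that enforce consistency. These configurations contribute at most $2n|J|$ in total.

If some row is not honest, it follows that

$$P\le(n-1)W+2|J|+2n|J|=nW.$$

If every row is honest, then under *play* all of $K_v$ carries the vertex $\sigma(j)$ selected by $v$. Hence

$$P=nW+\sum_i(1-a_i)\deg(i)+2\sum_j[\sigma(j)\in j]\,a_{\sigma(j)},$$

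again omitting rows of $v$ that are off. By (4), the maximum over the rows of $v$ is $nW+2|J|+\mathrm{cut}(a)$, which exceeds $nW$. The minimum value is therefore $\kappa-\max_a\mathrm{cut}(a)$. $\square$

## 6 Sequences of Transformations

We return to the full diagram. Let $H$ be any sequence of node removals and arc reversals, taking the graph of $D$ to a graph $D'$. For $p\in C_D$, let $\overline H(p)$ be its marginal on the nodes of $D'$. This marginal factorizes according to $D'$ [18].

Following [9], a set of distributions is *diagram regular* for $D'$ if it is the set admitted by some tables of lower bounds on $D'$. As in Section 2, we assume that each configuration of predecessors in $D'$ has positive probability under some $p\in C_D$.

**Definition 6 (Crossing-Free Sequence)** *Each node $X$ of $D'$ defines a query on $D$, with target $X$ and with $Z$ the set of its predecessors in $D'$. The sequence $H$ is **crossing-free** if all these queries are. We write $T^*_H(C_D)$ for the diagram regular constraint whose tables are the sharp bounds of these queries.*

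**Theorem 3 (Minimality for Sequences)** *Fix a graph, a set $M$ of nodes that may be imprecise, and a sequence $H$ of transformations. Then*

$$T^*_H(C_D)=\bigcap_{\overline H(C_D)\subseteq\mathcal C}\mathcal C,$$

*where $\mathcal C$ ranges over the diagram regular constraints for $D'$. Moreover:*

1. *If $H$ is crossing-free, the tables of this minimal constraint can be computed exactly in time polynomial in the size of the tables of $D$.*
2. *Otherwise, computing them is NP-hard, even with positive lower bounds and two imprecise nodes. Unless P = NP, they cannot be approximated to additive error $\epsilon$ in time polynomial in the input size and $1/\epsilon$.*

**Proof:** The sharp bounds in a row are dominated by a conditional distribution, so they sum to at most one. Each $\overline H(p)$ satisfies them in every row whose predecessor configuration has positive probability. Its other rows can be chosen to satisfy them without changing the joint distribution. So $T_H^*(C_D)$ is diagram regular and contains $\overline H(C_D)$.

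Suppose tables $b'$ define a constraint $\mathcal C\supseteq\overline H(C_D)$. Whenever $p(\pi)>0$, the joint distribution determines $p(x|\pi)$, so $b'(x|\pi)\le p(x|\pi)$. Taking the infimum gives $b'\le b^*$, and hence $T^*_H(C_D)\subseteq\mathcal C$.

For a fixed graph the tables of $D'$ have polynomially many entries. Statements 1 and 2 now follow from Theorems 1 and 2. $\square$

A single removal or reversal is always crossing-free. Each of its queries reduces to one node or to a single arc. In the latter case the tail of the arc has one region, with empty boundary, and so takes part in no crossing. The operations of [9, Theorem 4] thus all fall under statement 1. Statement 2 shows that no larger class of sequences can be treated in polynomial time, unless P = NP.

## 7 Examples

Consider the chain $X\to Y\to Z$. Let $X$ be precise and uniform on two states. Let $Y$ have three states, with

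$$b(\cdot|x_1)=(.4,.3,.1),\qquad b(\cdot|x_2)=(.1,.3,.4).$$

Let $Z$ be binary, with all lower bounds equal to $.2$. Removing $Y$ and then reversing the remaining arc by the rules of [9] gives $p(x_1|z)\in[.2,.8]$.

The nodes $Y$ and $Z$ rely on each other, but there is no crossing, and $Y$ is a pivot. Write $t_i=p(z|y_i)$. At $\mu=13/41$, the minimum of $82\Psi$ over the rows of $Y$ is

$$9.9\,t_1+4.5\,t_2-2.4\,t_3+5.6\min_i t_i-2.6\max_i t_i.$$

On $[.2,.8]^3$ this has minimum zero, attained at $t=(.2,.2,.8)$. By symmetry between $x_1$ and $x_2$, the minimal constraint is

$$p(x_1|z)\in[13/41,\,28/41]\approx[.317,\,.683].$$

For polytrees the criterion takes a simple form. The graph that joins each factor to the variables in its scope is then a tree, which we root at $o$.

**Corollary 1 (Polytrees)** *Suppose the reduced diagram is a polytree and all nodes may be imprecise. The query is crossing-free if and only if the variables immediately above the factors of the observed nodes lie on one path from the root.*

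**Proof:** Each $\partial K_v$ is empty, since a variable in it would close a cycle through $\phi_v$. So only the $F$-regions of outer nodes can cross.

For an outer node $v$, the variable $e(v)$ immediately above $\phi_v$ is a predecessor of $v$. We have $\partial F_v=\{e(v)\}$, and $F_v$ consists of the variables that are not at or below $e(v)$. Thus $F_u$ and $F_v$ cross exactly when $e(u)$ and $e(v)$ lie on no common path from the root.

All directed paths from a hidden outer node $v$ stay below $\phi_v$, so one of them ends at an observed node $w$. Then $e(w)$ is below $e(v)$. It therefore suffices to test the observed nodes. $\square$

In particular, a polytree query is crossing-free if at most one observed node survives reduction. This always happens in a chain, so every sequence of transformations on a chain is crossing-free.

Loops can fall on either side, even with no observations. Take target $X$ in the diamond formed by $A\to u\to X$ and $A\to v\to X$. The only nonempty boundaries are $\partial K_u=\partial K_v=\{A\}$, and neither of these regions contains $A$. The query is crossing-free.

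Now lengthen one side to $A\to B\to v\to X$. Then $A\in K_v\cap\partial K_u$ and $B\in K_u\cap\partial K_v$. The sharp marginal bound for this five-node graph is NP-hard to compute.

## 8 Computational Characteristics

Theorem 1 also applies when the graph varies. It gives polynomial time on any family of crossing-free queries in which $c$ and the treewidth of $G$ are bounded. The case $c=1$ corresponds to the soluble decision problems of [12].

The exponent must grow linearly with $c$, assuming the exponential time hypothesis. Under that hypothesis, deciding whether an $n$-vertex graph has a dominating set of size $k$ cannot be done in time $g(k)\,n^{o(k)}$ for any computable $g$ [6].

To encode this problem, let $M$ consist of $k$ root nodes whose states are the vertices and whose lower bounds are zero. Add a precise chain that starts at a uniformly random vertex. Its $t$-th step moves to an absorbing state if the $t$-th root dominates the current vertex, and otherwise keeps that vertex. Let $X$ indicate that the chain was never absorbed. The sharp bound for this event is zero exactly when there is a dominating set of size at most $k$. The diagram is a polytree without observations, its tables have $O(n^3)$ entries, and $c=k$.

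The criterion is specific to lower bounds. If separate upper bounds are also allowed, even the crossing-free chain $X\to Y\to Z$ can express the objective of Case 2. Give $X$ the states $+$ and $j\in J$, with probabilities proportional to $\sum_i\omega_i$ and $2$. Given $+$, let $Y=i$ have probability proportional to $\omega_i$. Given $j$, let $Y$ have any distribution on the two ends of $j$. Finally, let $p(z|0)=1$, and let $p(z|i)=a_i$ range over $[0,1]$ for $i\in I$. At $\mu=\frac12$, the minimum of $\Psi$ is a positive multiple of $\kappa-\max_a\mathrm{cut}(a)$. So the restriction to lower bounds changes the complexity of exact inference already on three nodes.

## 9 Conclusions

The minimality of a single removal or reversal extends, in polynomial time, to every crossing-free sequence of transformations. Unless P = NP, it extends to no other sequence. The criterion can be checked on the graph before any probabilities are assessed. When it fails, it names two nodes whose imprecision is enough to make the problem hard.

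The classification concerns fixed graphs with growing state sets. It complements the results for small state sets and growing graphs, such as [8,15]. Our reductions give an inverse polynomial gap, and we leave open which queries with a crossing can be approximated in polynomial time to every fixed additive error.
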